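# Universal Set-Valued Policies under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract.** A set-valued policy lets a decision maker choose among several actions while bounding the resulting loss under each plausible model. Song and Marrero (2026) impose this bound from every state and search for one stationary policy that retains many actions. Finding even one safe policy is difficult, and a safe policy may exclude choices that other safe policies allow. We show that history-dependent recommendations overcome both obstacles at a polylogarithmic cost in loss. Consider $K$ Markov decision processes with arbitrary rewards and transitions and effective horizon $H$. We compute, in quasi-polynomial time, a deterministic policy whose worst-case loss is within a factor $O(\log H\log K)$ of the best stationary policy. For stationary outputs, a factor below $H/2$ is NP-hard even with two models. We then construct one adaptive recommendation that, for every set-valued policy safe at limit $\Delta$, displays all of that policy's choices throughout its trajectory with probability at least $1-\delta$. This adds $O(\Delta\log(K/\delta))$ to the loss, however the displayed actions are selected. We prove that this order is necessary. Under a standard complexity assumption, the squared logarithm in the first guarantee is also essentially optimal.

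## 1. Introduction

Markov decision processes (MDPs) often advise a person who makes the final decision. That person may have preferences that the model omits, and the model itself may be uncertain. Song and Marrero (2026) address both concerns by recommending a menu of actions at each state. They call the menus safe if every way of choosing from them stays within a loss limit, from every state and under every plausible model. Loss is measured against the optimum of the model in force.

Their construction finds a safe seed and enlarges it while a certificate permits. When no seed passes and infeasibility cannot be proved, the instance remains unresolved. When a seed passes, maximizing weighted flexibility is NP-hard. This leaves a basic question. If safe recommendations exist, can an efficient method keep the loss comparably small and still offer the choices they contain?

### 1.1. Stationary Menus and Adaptive Recommendations

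Suppose each of several consecutive visits has an alternative treatment that uses up the entire loss limit. A safe stationary recommendation retains that alternative at only one visit, so its designer must guess when the patient will want it. A running account of loss could offer it at every visit until it is taken.

Model uncertainty complicates this idea. The true model generates the trajectory, but an account must be kept for every model. A safe policy can therefore run up a large account in a model that is false. The system also needs a policy with small loss to follow once the account is exhausted. We resolve both issues using the feature that distinguishes the criterion of Song and Marrero, namely that the limit holds from every state.

### 1.2. Contributions

Let $d^\star$ be the smallest worst-case loss of a deterministic stationary policy.

1. We give a deterministic adaptive policy with loss $O(\log H\log K)\,d^\star$, computable in quasi-polynomial time. For every fixed $\varepsilon>0$, loss $O(H^\varepsilon\log K)\,d^\star$ is attainable in polynomial time. The models need not be close, identifiable, or ergodic.

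2. We give a budget rule that accommodates every safe set-valued policy with high probability. It requires no optimization over menus. Given any safe seed, it runs in polynomial time and has loss $O(\Delta\log(K/\delta))$, independently of the horizon and the number of states.

3. We establish lower bounds. Stationary policies cannot be efficiently approximated within a factor below $H/2$. The exponent two in our polylogarithmic factor cannot be reduced under a standard assumption. The cost $\log(K/\delta)$ is necessary regardless of computation.

4. We extend the guarantees to continuous families with shared uncertain parameters.

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the constructions and their limits. Section 5 concludes. The electronic companion contains the proofs.

## 2. Related Literature

### 2.1. Set-Valued Policies and Shields

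Fard and Pineau (2011) and Dräger et al. (2015) optimize the actions retained within a known model. Song and Marrero (2026) require the guarantee across models. Each of these approaches selects one collection of menus. Heck et al. (2026) prove that no probabilistic shield can, in general, both enforce a safety threshold and admit every policy that meets it. Hamel-De le Court et al. (2026) carry a budget in the state to shield robust MDPs. Budgets are thus an established device. We determine how much the loss limit must grow before one recommendation can accommodate every safe policy.

### 2.2. Model-Relative Regret

Ahmed et al. (2013) and Rigter et al. (2021) develop exact and approximate methods for minimax regret with uncertain transitions. Lutz et al. (2026) give a branch-and-bound method for finite model lists and prove NP-hardness. Engelen et al. (2026) study the exact complexity for polytopic uncertainty. These papers measure regret from an initial state or distribution. We know of no earlier multiplicative guarantee that is sublinear in both $H$ and $K$ when transitions differ arbitrarily across models.

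### 2.3. Approximation Algorithms for Paths

Chekuri and Pál (2005) recursively halve a path to approximate submodular orienteering. Li et al. (2024) obtain a quasi-polynomial $O(\log n\log K)$-approximation for a path with $K$ cost functions in a known graph. Rohwedder and Zenklusen (2026) use a hierarchical linear program for submodular MDPs with known transitions. Our hierarchy of time blocks follows this line of work. The additional step is to express disagreement between transition models as signed costs and to control these costs from both sides.

### 2.4. Sequential Inference

We use tempered likelihoods as in Zhang (2006), and we charge loss to Hellinger distance in the spirit of Foster et al. (2021). Our reference model uses the metric median of Nemirovski and Yudin (1983). Action selection follows the pessimistic estimators of Raghavan (1988). The budget rule rests on the observation of Khas'minskii (1959) that a uniform bound on expected remaining cost yields exponential moments.

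## 3. Problem Setting

### 3.1. Decision Model and Policies

There are $n$ states, finite action sets $\mathcal A(s)$, and $K\ge2$ models $M_k=(r_k,P_k)$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. All data are rational. We write $N$ for $H$ plus the binary length of the input.

One unknown model governs the whole trajectory. A policy maps histories $\mathfrak h_t=(s_0,a_0,\ldots,s_t)$ to distributions over actions. The likelihood of a history under model $k$ is

$$L_k(t)=\prod_{\tau<t}P_k(s_{\tau+1}\mid s_\tau,a_\tau).$$

Let $V_k^\star$ be the optimal value. The one-step loss

$$\ell_k(s,a)=V_k^\star(s)-r_k(s,a)-\gamma P_k(\cdot\mid s,a)^\top V_k^\star$$

is nonnegative and computable in polynomial time. For every policy $\pi$, telescoping gives

$$V_k^\star(s)-V_k^\pi(s)=\mathbb E_{k,s}^\pi\sum_{t\ge0}\gamma^t\ell_k(s_t,a_t).\tag{1}$$

The loss $\mathcal L(\pi)$ is the maximum of (1) over models and initial states.

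### 3.2. Stationary Recommendations and Performance Loss

A stationary set-valued policy assigns a nonempty menu $\Pi(s)\subseteq\mathcal A(s)$ to each state. A policy is *compliant* if it selects only from these menus. The largest compliant loss under model $k$ satisfies the Bellman equation

$$\rho_k(s)=\max_{a\in\Pi(s)}\{\ell_k(s,a)+\gamma P_k(\cdot\mid s,a)^\top\rho_k\}.\tag{2}$$

We call $\Pi$ *safe at limit* $\Delta$ if $\rho_k(s)\le\Delta$ for all $k$ and $s$. Let $d^\star$ be the minimum of $\mathcal L(\sigma)$ over deterministic stationary policies $\sigma$. A safe $\Pi$ exists exactly when $d^\star\le\Delta$. Equation (1) gives the elementary bounds

$$\Delta_0\le d^\star\le H\Delta_0,\qquad \Delta_0=\max_s\min_a\max_k\ell_k(s,a).\tag{3}$$

### 3.3. Adaptive Recommendations

An *adaptive set-valued policy* $\Gamma$ assigns a nonempty menu to each history. Its loss $\mathcal L(\Gamma)$ is the supremum of $\mathcal L(\pi)$ over all compliant policies, including randomized and history-dependent ones.

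**Definition 1 (Universality).** The policy $\Gamma$ is *$\delta$-universal at limit $\Delta$* if, for every stationary $\Pi$ safe at limit $\Delta$, every policy $\pi$ compliant with $\Pi$, every model $k$, and every initial state $s$,

$$\mathbb P_{k,s}^\pi\bigl(\Pi(s_t)\subseteq\Gamma(\mathfrak h_t)\text{ for all }t\ge0\bigr)\ge1-\delta.$$

The same $\Gamma$ must serve every safe $\Pi$. In particular, it accommodates the most flexible safe policy for every choice of action weights.

## 4. Solution Methods and Theoretical Analysis

Fix an integer $D\ge1$, which controls the tradeoff between time and loss. Set

$$b=\lceil H^{1/D}\rceil,\qquad T=b^D\ge H,\qquad B=4bD\ge8.$$

**Theorem 1 (Universal recommendations).** *For every $\Delta>0$ and $\delta\in(0,1)$, there is an adaptive set-valued policy $\Gamma$ that is $\delta$-universal at limit $\Delta$ and satisfies*

$$\mathcal L(\Gamma)=O(DH^{1/D}\log K)\,d^\star+O\bigl(\log(K/\delta)\bigr)\,\Delta.$$

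*The implied constants are absolute. The menu at epoch $t$ is computable deterministically in time $N^{O(D)}(t+1)^{O(1)}$.*

Taking $D=\lceil\log_2H\rceil$ makes the first factor $O(\log H\log K)$. A fixed $D$ gives polynomial time. The theorem follows by using the policy of Theorem 2 as the fallback in Theorem 3.

### 4.1. Planning under a Reference Kernel

In Sections 4.1 and 4.2, we fix a positive trial limit of at least $\Delta_0$ and scale rewards so that it equals one. An action is *eligible* at $s$ if $\ell_k(s,a)\le1$ for every $k$. Each state has an eligible action.

We plan under a single transition kernel $Q$ and account for its disagreement with each model. For nonnegative vectors, define

$$h(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2,\qquad \chi(p,q)=\sum_j\frac{(p_j-q_j)^2}{p_j+q_j},$$

with $0/0=0$. The function $\sqrt h$ is a metric, and $h\le\chi\le2h$. The algorithm uses $\chi$ because it is rational. Let $f(x)=x-x^2/4$, applied componentwise. On $[0,1]$, it is concave, with values in $[0,3/4]$ and derivative in $[1/2,1]$.

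**Lemma 1 (Change of transition row).** *Let $q$ be a probability vector, let $p\ge0$ have total mass at most one, and let $u\in[0,1]^n$. Then*

$$p^\top f(u)\le f(q^\top u)+5h(p,q).$$

Replacing one row by another can change an expectation by order $\sqrt h$. The concave transformation reduces the charge to order $h$, which is also the rate at which observations distinguish the rows.

Write $\chi_k(s,a)=\chi(P_k(\cdot\mid s,a),Q(\cdot\mid s,a))$. A *controller* is a finite set of nodes $\omega$, each located at a state $s(\omega)$. It has an initial node $\operatorname{root}(s)$ at each state $s$. For every $\omega$ and $s'$, it has a successor $\operatorname{next}(\omega,s')$ located at $s'$.

**Proposition 1 (A controller with bounded potentials).** *For every rational kernel $Q$, there is a linear program with $N^{O(D)}$ variables and constraints that is feasible whenever $d^\star\le1$. Any feasible solution yields a controller, distributions $\pi(\cdot\mid\omega)$ on eligible actions, and potentials $u_k(\omega)\in[0,1]$ such that*

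$$\sum_a\pi(a\mid\omega)\,e_k(\omega,a)\le0\quad\text{for all }k,\omega,\tag{4}$$

*where, with $s=s(\omega)$,*

$$e_k(\omega,a)=\sum_{s'}Q(s'\mid s,a)\,u_k(\operatorname{next}(\omega,s'))-u_k(\omega)+\frac{\ell_k(s,a)-10\chi_k(s,a)-4/H}{B}.$$

Inequality (4) pays for each model's loss through a decrease in its potential, its disagreement with $Q$, and a small allowance per epoch. The controller remembers one past state at each of $D$ time scales.

### 4.2. Selecting the Reference Kernel and the Actions

Disagreement between $Q$ and the true model is affordable if the true model also disagrees with many of its competitors. A median ensures this. Given a probability vector $\lambda$ and rows $p_1,\ldots,p_K$, set

$$R_j=\min\bigl\{R\ge0:\lambda\{k:\chi(p_k,p_j)\le R\}\ge2/3\bigr\}.$$

A *$\lambda$-median* is a row $p_j$ with the smallest $R_j$.

**Lemma 2 (Median row).** *Let $q$ be a $\lambda$-median, and let $\mu$ be a probability vector within total variation distance $1/6$ of $\lambda$. For any $i$, put $I=\sum_k\mu_kh(p_k,p_i)$. Then*

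$$h(p_i,q)\le48I,\qquad \sum_k\mu_kh(p_k,q)\le98I.$$

Set $\kappa=2^{-11}$ and $\eta=\kappa/(4B)$. We give more weight to models that explain the observations and to models that have suffered loss:

$$w_k(t)=L_k(t)^{1/4}\prod_{\tau<t}\bigl(1+\eta\ell_k(s_\tau,a_\tau)\bigr)^{1/2}.$$

The algorithm works in phases, each with a fixed vector $\lambda$. Define

$$z_k=\frac{w_k^2}{\lambda_k},\qquad \mu_k=\frac{z_k}{\sum_jz_j},\qquad \beta=\frac{(\sum_kw_k)^2}{\sum_kz_k}=\Bigl(\sum_k\sqrt{\lambda_k\mu_k}\Bigr)^2,\tag{5}$$

with $z_k=0$ when $w_k=0$. The overlap $\beta$ measures how well $\lambda$ still represents the weights.

**Algorithm 1 (One run at a trial limit).**

1. **Plan.** Round each current $w_k$ upward to a rational number within a factor $1+\kappa$, and normalize to obtain $\lambda$. For each $(s,a)$, let $Q(\cdot\mid s,a)$ be a $\lambda$-median of the rows $P_k(\cdot\mid s,a)$. Solve the program of Proposition 1, and stop if it is infeasible. Otherwise set $\omega=\operatorname{root}(s_t)$.

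2. **Act.** Take an eligible action satisfying
$$\sum_k\mu_kf'(u_k(\omega))\,e_k(\omega,a)\le\frac1{BH}.\tag{6}$$
By (4), some eligible action makes the left side nonpositive.

3. **Observe.** Given the next state $s'$, replace $\omega$ by $\operatorname{next}(\omega,s')$ and update the weights.

4. **Test.** Estimate $\beta$ within $1/144$. Go to Plan if the estimate is at most $141/144$, and otherwise go to Act.

The complete policy starts with trial limit $\Delta_0$. Whenever a run stops, it doubles the limit and begins a fresh run from the current state. If $\Delta_0=0$, it simply takes actions with zero loss in every model. It acts arbitrarily on histories that are impossible under all models.

**Theorem 2 (Approximation of the minimax loss).** *The resulting deterministic policy $\pi$ satisfies*

$$\mathcal L(\pi)\le2^{20}\,bD\,(\ln K)\,d^\star.$$

*Its action at epoch $t$ is computable in time $N^{O(D)}(t+1)^{O(1)}$.*

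The proof uses a single potential. Its decrease from learning pays for the error in $Q$. Its decrease at the end of a phase pays for replacing the controller. The true model need never be identified.

### 4.3. Menus from Loss Budgets

We now return to the original reward scale and the prescribed limit $\Delta$. For each model, define an account, a measure of contrary evidence, and a budget:

$$A_k(t)=\frac1\Delta\sum_{\tau<t}\gamma^\tau\ell_k(s_\tau,a_\tau),\qquad \Lambda_k(t)=\max_{\tau\le t}\max_j\frac{L_j(\tau)}{L_k(\tau)},\qquad C_k(t)=2\Bigl\lceil\log_2\frac{2K\Lambda_k(t)}\delta\Bigr\rceil.$$

Set $\Lambda_k(t)=\infty$ if $L_k(t)=0$. An action $a$ is *affordable* at epoch $t$ if

$$A_k(t)+\gamma^t\ell_k(s_t,a)/\Delta\le C_k(t)\quad\text{for every }k.$$

The *budget rule* displays all affordable actions. At the first epoch with none, it starts a deterministic fallback policy $\pi_0$ from the current state. From then on, it displays only the action of $\pi_0$.

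**Theorem 3 (Universality of the budget rule).** *The budget rule $\Gamma$ is $\delta$-universal at limit $\Delta$, and*

$$\mathcal L(\Gamma)\le\bigl(4\log_2K+2\log_2(1/\delta)+7\bigr)\Delta+\mathcal L(\pi_0).$$

Apart from the fallback, the rule needs only polynomial time. Any safe singleton can serve as $\pi_0$, in which case no hierarchical linear program is needed. The budget of a false model grows with the evidence against it, while the budget of the true model stays small in expectation.

### 4.4. Continuous Families with Shared Parameters

Consider a family of models with rewards in $[0,1]$. A finite list of its members is a *$\xi$-net* if each member is within $\xi$ of one listed model in every reward and, in total variation, in every transition row.

**Corollary 1 (Continuous families).** *Suppose a stationary policy is safe at limit $\Delta$ throughout the family. Take a $\xi$-net of size $K\ge2$ with*

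$$\xi\le\min\Bigl\{\frac\Delta{H^2},\ \frac\delta{2\lceil H\ln H\rceil}\Bigr\},$$

*and apply Theorem 1 to it with failure probability $\delta/4$. Over the entire family, the resulting policy is $\delta$-universal and has loss $O(DH^{1/D}\log K+\log(1/\delta))\Delta$.*

If rewards and rows are $L$-Lipschitz in a parameter in $[0,1]^d$ under the sup norm, a grid gives $K\le(2+L/\xi)^d$. The loss therefore grows linearly with the number of parameters and logarithmically with the resolution.

### 4.5. Limits of Stationary and Adaptive Recommendations

**Theorem 4 (Lower bounds).**

*(i) For each fixed rational $\gamma\in(1/2,1)$, it is NP-hard to distinguish $d^\star\le2$ from $d^\star\ge H$. This holds for two models with deterministic transitions and common rewards.*

*(ii) Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$, no deterministic algorithm that computes its action at epoch $t$ in time quasi-polynomial in $N+t$ guarantees loss at most $(\log N)^{2-\varepsilon}d^\star$.*

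*(iii) For every power of two $K\ge2$ and every $\delta\in(0,1/2]$, there is an instance with common transitions and $d^\star\le\Delta$ on which every $\delta$-universal policy has loss at least $\Delta\log_2(K/\delta)/24$.*

By part (i), the elementary factor $H$ in (3) is optimal within a factor two for stationary outputs. Theorem 2 escapes this barrier by using memory. Since $H,K\le N$, part (ii) matches its factor $O(\log^2N)$ up to the exponent $\varepsilon$. Part (iii) matches Theorem 3 up to a constant.

**Remark 1 (The role of the all-state limit).** If loss is measured from only one initial state, no finite factor is attainable in deterministic polynomial time unless $\mathrm P=\mathrm{NP}$. Let a chain of states assign the variables of a formula. Model $k$ terminates when clause $k$ is satisfied, and reaching the end of the chain costs one. A deterministic policy has zero loss from the first state exactly when its choices along the chain satisfy every clause.

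## 5. Discussion and Conclusions

A loss limit that holds from every state has two strong consequences. It supplies bounded potentials that can be transferred between transition models, and it gives accumulated loss an exponential tail. The first yields a polylogarithmic approximation of the minimax loss. The second allows one recommendation to accommodate all safe policies.

These results enlarge the loss limit, so they do not decide feasibility at the original limit. The constant in Theorem 2 is large, and that theorem should be read as an asymptotic guarantee. Our bounds use a common scalar limit. They hold from every initial state, but need not hold conditionally on every later history. Running time is polynomial in the number of listed models for fixed $D$, so the method is not efficient for general interval sets. Whether the polylogarithmic factor is attainable in polynomial time remains open here.

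---

# Electronic Companion

## Appendix A: Proofs for the Adaptive Policy

### A.1. Change of transition row

*Proof of Lemma 1.* We absorb the first-order error in the curvature of $f$. Put $\bar u=q^\top u$, $y_j=u_j-\bar u\in[-1,1]$, $V=\sum_jp_jy_j^2$, and $h=h(p,q)$. Since $f$ is quadratic, $f(\bar u)\ge0$, and $p$ has mass at most one,

$$p^\top f(u)\le f(\bar u)+f'(\bar u)\,p^\top y-V/4.$$

We have $q^\top y=0$ and

$$p_j-q_j=2\sqrt{p_j}\,(\sqrt{p_j}-\sqrt{q_j})-(\sqrt{p_j}-\sqrt{q_j})^2.$$

The Cauchy–Schwarz inequality gives $|p^\top y|=|(p-q)^\top y|\le2\sqrt{Vh}+h$. The claim follows from $|f'(\bar u)|\le1$ and $2\sqrt{Vh}-V/4\le4h$. $\square$

### A.2. The linear program

*Proof of Proposition 1.* We define the program, show that a safe policy satisfies it, and extract potentials from an arbitrary solution.

*Nodes and blocks.* For $0\le t<T$ and $0\le j\le D$, let $t_j=b^j\lfloor t/b^j\rfloor$. A state sequence $s_0,\ldots,s_t$ defines the node

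$$\omega_t=(t;s_{t_0},s_{t_1},\ldots,s_{t_D}),$$

located at $s_{t_0}=s_t$. There are at most $Tn^{D+1}=N^{O(D)}$ nodes. Nodes with $t=0$ are the roots. Since $t_D=0$, each node determines its root. Each $(t+1)_j$ equals $t_j$ or $t+1$. Hence, for $t<T-1$, a node $\omega$ and the next state $s'$ determine the next node, written $\omega\oplus s'$.

A *block* of level $j$ is an interval $[t,t+b^j)\subseteq[0,T)$ with $b^j\mid t$. For $\tau$ in this block, $\omega_\tau$ determines $\omega_t$, because $t_i=\tau_j$ for $i\le j$ and $t_i=\tau_i$ for $i>j$. If $\omega$ has time $t$, let $\mathcal B_j(\omega)$ be the set of nodes with times in this block that determine $\omega$ in this way.

*Constraints.* Define the signed costs

$$c_k(s,a)=\ell_k(s,a)-10\chi_k(s,a)-2/H.$$

The variables are $x(\omega,a)\ge0$ for eligible actions and $y_k(\omega)\in\mathbb R$. Write $x(\omega)=\sum_ax(\omega,a)$. We require $x(\omega)=1$ at every root and impose

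$$x(\omega')=\sum_{\omega,a,s':\ \omega\oplus s'=\omega'}x(\omega,a)\,Q(s'\mid s(\omega),a)\quad\text{at every other node},\tag{EC.1}$$

$$y_k(\omega)\ge\sum_ax(\omega,a)\,c_k(s(\omega),a),\tag{EC.2}$$

$$\Bigl|\sum_{\omega'\in\mathcal B_j(\omega)}y_k(\omega')\Bigr|\le\tfrac32x(\omega).\tag{EC.3}$$

Constraint (EC.3) applies to every $k$ and to every level $j$ for which the time of $\omega$ starts a block.

*Feasibility.* Let $\sigma$ be deterministic and stationary, with loss vectors $\rho_k\in[0,1]^n$. Its actions are eligible by (2). Put $v_k=2f(\rho_k)\in[0,3/2]^n$. Fix $s$ and suppress the argument $(s,\sigma(s))$. Equation (2) reads $\gamma P_k^\top\rho_k=\rho_k(s)-\ell_k$. Lemma 1 and $1/2\le f'\le1$ give

$$\begin{aligned}Q^\top v_k&\le2f(P_k^\top\rho_k)+10\chi_k\\&\le2f(\rho_k(s)-\ell_k)+2/H+10\chi_k\\&\le v_k(s)-\ell_k+2/H+10\chi_k.\end{aligned}$$

Thus $c_k\le v_k(s)-Q^\top v_k$.

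Run $\sigma$ under $Q$ from each root, and let $x(\omega,a)$ be the probability of visiting $\omega$ and taking $a$. These values satisfy (EC.1). With $s=s(\omega)$, set

$$y_k(\omega)=x(\omega)\bigl[v_k(s)-Q(\cdot\mid s,\sigma(s))^\top v_k\bigr].$$

Then (EC.2) holds. The sum in (EC.3) telescopes to

$$\mathbb E\bigl[\mathbf 1\{\omega_t=\omega\}\,\bigl(v_k(s_t)-v_k(s_{t+b^j})\bigr)\bigr],$$

whose absolute value is at most $\tfrac32x(\omega)$. The program is therefore feasible.

*The controller.* Take any feasible solution, and retain the nodes with $x(\omega)>0$. Level zero of (EC.3) forces $y_k=0$ at all other nodes. At retained nodes, set

$$\pi(a\mid\omega)=x(\omega,a)/x(\omega),\qquad g_k(\omega)=y_k(\omega)/x(\omega).$$

Let $\operatorname{next}(\omega,s')=\omega\oplus s'$ if that node exists and is retained. Otherwise let $\operatorname{next}(\omega,s')=\operatorname{root}(s')$.

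Consider the Markov chain on nodes generated by $\pi$ and $Q$ from a root, up to time $T-1$. By (EC.1), it visits each node $\omega$ of that root with probability $x(\omega)$. Therefore (EC.3) says that the expected sum of $g_k$ over a block, given the node at its start, has absolute value at most $3/2$. For $\omega$ with time $t$, define

$$G_k(\omega)=\mathbb E\Bigl[\sum_{\tau=t}^{T-1}g_k(\omega_\tau)\ \Big|\ \omega_t=\omega\Bigr].$$

The interval $[0,T)$ is one block, so $|G_k|\le3/2$ at roots. For $t\ge1$, the base-$b$ digits of $T-t$ partition $[t,T)$ into at most $(b-1)D$ blocks. Conditioning at the start of each block gives $|G_k|\le\tfrac32(b-1)D$ at every retained node. Hence

$$U_k(\omega)=G_k(\omega)+\tfrac32(b-1)D+\frac{3t}{2T}\in[0,B].$$

We claim that

$$g_k(\omega)+\sum_{a,s'}\pi(a\mid\omega)\,Q(s'\mid s(\omega),a)\,U_k(\operatorname{next}(\omega,s'))\le U_k(\omega)+\frac3{2T}.$$

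For $t<T-1$, every successor with positive probability is retained, and the definition of $G_k$ gives equality. For $t=T-1$, we have $G_k(\omega)=g_k(\omega)$. Every successor is then a root, where $U_k\le\tfrac32+\tfrac32(b-1)D$, and the claim again holds.

Finally, apply (EC.2), note that $2/H+3/(2T)\le4/H$, and set $u_k=U_k/B$. This proves (4). $\square$

### A.3. The median row

*Proof of Lemma 2.* We compare both quantities with $R_i$. Let $q=p_j$, so that $R_j\le R_i$. The sets defining $R_i$ and $R_j$ each have $\lambda$-mass at least $2/3$, so they intersect. The triangle inequality for $\sqrt h$ and the bound $h\le\chi$ give $h(p_i,q)\le4R_i$.

By the minimality of $R_i$, the set $\{k:\chi(p_k,p_i)\ge R_i\}$ has $\lambda$-mass at least $1/3$. Its $\mu$-mass is at least $1/6$. Since $h\ge\chi/2$, we obtain $I\ge R_i/12$, which proves the first inequality. The second follows from $h(p_k,q)\le2h(p_k,p_i)+2h(p_i,q)$. $\square$

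### A.4. Loss and running time

*Proof of Theorem 2.* We bound the loss of one run through a potential and then sum over trial limits.

Fix the true model $i$ and an initial state, and scale the trial limit to one. Almost surely, $L_i(t)>0$ for every $t$. Let $\zeta\le\infty$ be the epoch at which the run stops. A run with $\zeta=0$ incurs no loss, so assume $\zeta>0$. Define

$$\Phi_t=L_i(t)^{-1/2}\sum_kz_k(t)\bigl[1+\kappa f(u_k(\omega_t))\bigr],$$

where $\omega_t$ now denotes the current controller node, after any change of phase at epoch $t$. When the run stops, freeze $\Phi$ at its value just before the failed Plan step. Since $z_i\ge w_i^2$,

$$\Phi_t\ge\prod_{\tau<\min(t,\zeta)}\bigl(1+\eta\ell_i(s_\tau,a_\tau)\bigr).\tag{EC.4}$$

*Changes of phase.* The Plan step gives $\lambda_k\ge w_k/\bigl((1+\kappa)\sum_jw_j\bigr)$. Immediately after it,

$$\sum_kz_k\le(1+\kappa)\Bigl(\sum_kw_k\Bigr)^2.\tag{EC.5}$$

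In particular, $\Phi_0\le(1+\kappa)^2K^2\le2K^2$. A phase ends only if $\beta\le71/72$. By (5) and (EC.5), replacing the controller multiplies $\Phi$ by at most $(1+\kappa)^2\cdot71/72<1$.

At every Act step, $\beta\ge35/36$. This follows from (EC.5) at the start of a phase and from the Test step otherwise. Consequently,

$$\tfrac12\|\lambda-\mu\|_1\le\tfrac12\|\sqrt\lambda-\sqrt\mu\|_2\,\|\sqrt\lambda+\sqrt\mu\|_2=\sqrt{1-\beta}\le\tfrac16.$$

Lemma 2 therefore applies whenever an action is taken.

*One transition.* Condition on the history, which determines the node $\omega$ and the action $a$. Suppress these arguments, and write

$$u_k'(s')=u_k(\operatorname{next}(\omega,s')),\qquad \bar u_k=Q^\top u_k',\qquad I=\sum_k\mu_kh(P_k,P_i).$$

The transition to $s'$ multiplies $z_k/\sqrt{L_i}$ by $(1+\eta\ell_k)\sqrt{P_k(s')/P_i(s')}$. A subsequent change of phase cannot increase $\Phi$. Thus

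$$\mathbb E_i[\Phi_{t+1}\mid\mathfrak h_t]\le\frac{\sum_jz_j}{\sqrt{L_i(t)}}\sum_k\mu_k(1+\eta\ell_k)J_k,\tag{EC.6}$$

where

$$J_k=\sum_{s'}\sqrt{P_k(s')P_i(s')}\,\bigl[1+\kappa f(u_k'(s'))\bigr]\le2.$$

The vector $p=\sqrt{P_kP_i}$ has mass $1-h(P_k,P_i)/2$. Each coordinate of $\sqrt p$ lies between the corresponding coordinates of $\sqrt{P_k}$ and $\sqrt{P_i}$. Hence $h(p,Q)\le h(P_k,Q)+h(P_i,Q)$. Lemma 1 gives

$$J_k\le1-\tfrac12h(P_k,P_i)+\kappa f(\bar u_k)+5\kappa\bigl[h(P_k,Q)+h(P_i,Q)\bigr].$$

By concavity, $f(\bar u_k)\le f(u_k)+f'(u_k)(\bar u_k-u_k)$. Substitute the definition of $e_k$, and use $1/2\le f'\le1$ and $10\chi_k/B\le3h(P_k,Q)$. This yields

$$f(\bar u_k)\le f(u_k)+f'(u_k)e_k-\frac{\ell_k}{2B}+3h(P_k,Q)+\frac4{BH}.$$

Also, $(1+\eta\ell_k)J_k\le J_k+\kappa\ell_k/(2B)$, so the terms in $\ell_k$ cancel. Averaging with $\mu$ and applying (6) and Lemma 2 gives

$$\sum_k\mu_k(1+\eta\ell_k)J_k\le\sum_k\mu_k\bigl[1+\kappa f(u_k)\bigr]-\frac I2+\kappa(8\cdot98+5\cdot48)I+\frac{5\kappa}{BH}.$$

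Since $8\cdot98+5\cdot48=1024$ and $\kappa=2^{-11}$, the terms in $I$ cancel. The last term equals $20\eta/H$, and the first sum on the right is at least one. Therefore (EC.6) implies

$$\mathbb E_i[\Phi_{t+1}\mid\mathfrak h_t]\le(1+20\eta/H)\,\Phi_t.$$

*Loss of one run.* Iteration gives $\mathbb E_i\Phi_t\le2K^2e^{20\eta t/H}$. Actions are eligible, so $\ln(1+\eta\ell_i)\ge\eta\ell_i/2$. By (EC.4) and Jensen's inequality,

$$\mathbb E_i\sum_{\tau<\min(t,\zeta)}\ell_i(s_\tau,a_\tau)\le\frac2\eta\ln(2K^2)+\frac{40t}H.$$

Average over $t\ge1$ with weights $(1-\gamma)\gamma^{t-1}$. Under these weights, $t$ has mean $H$ and exceeds $\tau$ with probability $\gamma^\tau$. Using $2/\eta=2^{16}bD$ and $\ln(2K^2)\le3\ln K$, we obtain

$$\mathbb E_i\sum_{\tau<\zeta}\gamma^\tau\ell_i(s_\tau,a_\tau)\le3\cdot2^{16}bD\ln K+40\le2^{18}bD\ln K.$$

*Doubling.* By Proposition 1, a run can stop only if its trial limit is below $d^\star$. Since $\Delta_0\le d^\star$, every limit used is at most $2d^\star$. The possible limits form a doubling sequence whose sum is at most $4d^\star$. The preceding bound applies to each run conditionally on the history at its start. Summing and applying (1) proves the loss guarantee.

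*Running time.* By (3), there are at most $\log_2H+2$ runs. At a given epoch, each run solves at most one linear program, whose encoding length is $N^{O(D)}$. Each $w_k(t)$ is the fourth root of a rational number with $(t+1)N^{O(1)}$ bits. The rounding in Plan and the tolerances in Act and Test therefore require only polynomially many bits of precision. All other computations are rational. $\square$

## Appendix B: Proofs for the Budget Rule

We use Ville's inequality. A nonnegative supermartingale with initial value at most $c$ reaches level $x>0$ with probability at most $c/x$.

### B.1. Finite model lists

*Proof of Theorem 3.* We first bound the true model's budget and then show that safe menus remain affordable. Scale rewards so that $\Delta=1$.

*Loss.* Let $k$ be the true model, and fix any policy compliant with $\Gamma$. The process $\sum_jL_j(t)/L_k(t)$ is a nonnegative supermartingale starting at $K$. Thus $\mathbb P_k(\sup_t\Lambda_k(t)>Kx)\le1/x$ for $x\ge1$. Integration gives

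$$\mathbb E_k\log_2\sup_t\Lambda_k(t)\le\log_2K+\log_2e.$$

Every action before the fallback is affordable. Their total discounted loss is therefore at most $\sup_tC_k(t)$, whose expectation is at most

$$2\bigl(2+\log_2e+2\log_2K+\log_2(1/\delta)\bigr)\le4\log_2K+2\log_2(1/\delta)+7.$$

The fallback begins at a stopping time and adds at most $\mathcal L(\pi_0)$ in expectation.

*Universality.* Fix a safe $\Pi$ with loss vectors $\rho_k$, and fix a policy compliant with it. Set

$$F_k(t)=\gamma^t\rho_k(s_t)\in[0,1],\qquad Y_k(t)=\tfrac12e^{A_k(t)/2}\bigl(1+F_k(t)\bigr).$$

Consider any history and any $a_t\in\Pi(s_t)$, and put $x=\gamma^t\ell_k(s_t,a_t)$. By (2), the expectation of $F_k(t+1)$ under the row $P_k(\cdot\mid s_t,a_t)$ is at most $F_k(t)-x$. Since $1+F_k(t)\le2$,

$$e^{x/2}\bigl(1+F_k(t)-x\bigr)\le e^{x/2}(1-x/2)\bigl(1+F_k(t)\bigr)\le1+F_k(t).$$

The expectation of $Y_k(t+1)$ under that row is therefore at most $Y_k(t)$. It follows that, under any true model $i$, the process $Y_k(t)L_k(t)/L_i(t)$ is a nonnegative supermartingale with initial value at most one.

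Apply Ville's inequality and a union bound over $k$. With probability at least $1-\delta$, we have $Y_k(t)\le K\Lambda_k(t)/\delta$ for all $k$ and $t$. Because $1+F\ge e^{F/2}$ on $[0,1]$, this event implies

$$A_k(t)+F_k(t)\le2\ln\frac{2K\Lambda_k(t)}\delta\quad\text{for all }k,t.\tag{EC.7}$$

The right side is at most $C_k(t)$. Every $a\in\Pi(s_t)$ satisfies $\gamma^t\ell_k(s_t,a)\le F_k(t)$ by (2), so it is affordable. On this event, the fallback never starts and all of $\Pi(s_t)$ is displayed at every epoch. $\square$

### B.2. Continuous families

*Proof of Corollary 1.* We couple the true model with a nearby listed model. Under any fixed policy, their histories differ by epoch $t$ with probability at most $t\xi$. Their values therefore differ by at most $\sum_t\gamma^t(t+1)\xi=\xi H^2$. The same bound holds for their optimal values. The loss thus exceeds that on the list by at most $2\Delta$. Since $d^\star\le\Delta$ on the list, the loss claim follows.

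Now let $\Pi$ be safe throughout the family, and hence on the list. Scale $\Delta$ to one and put $t_1=\lceil H\ln H\rceil$. Apply (EC.7) under the nearby listed model with $\delta/2$ in place of $\delta$. The budgets use $\delta/4$, and the coupling error up to $t_1$ is at most $\delta/2$. With probability at least $1-\delta$ under the true model, we therefore have

$$A_k(t)+F_k(t)\le C_k(t)-2\quad\text{for all }k\text{ and all }t\le t_1.$$

Every action of $\Pi$ has $\ell_k\le1$. Actions from epoch $t_1$ onward add at most $\gamma^{t_1}H\le1$ to each account. Budgets never decrease, so all actions of $\Pi$ remain affordable. $\square$

## Appendix C: Proofs of the Lower Bounds

### C.1. Stationary policies

*Proof of Theorem 4(i).* We reduce from 3-SAT, using one model to check clauses and the other to check consistency.

Replace the occurrences of each variable by distinct copies, and join the copies by a cycle of implications. After negating variables where necessary, every variable has two positive occurrences and one negative occurrence. Clauses have at most three literals.

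There is one state for each occurrence, with actions T and F and reward $-1/\gamma$. There is also an absorbing terminal state with reward zero. In model 1, action T terminates, and action F moves cyclically to the next occurrence in the same clause. In model 2, a variable with positive occurrences $p,q$ and negative occurrence $o$ has these transitions.

| State | Action T | Action F |
|---|---|---|
| $o$ | $p$ | terminal |
| $p$ | $o$ | $q$ |
| $q$ | $o$ | terminal |

Given a satisfying assignment, choose T exactly at true literals. Both models terminate within three steps from every state. Optimal values at nonterminal states are at most $-1/\gamma$, so the loss is at most $1+\gamma\le2$.

Conversely, suppose a deterministic stationary policy has no nonterminal cycle in either model. By model 1, it chooses T somewhere in each clause. By model 2, choosing T at $o$ forces F at both $p$ and $q$. Setting a variable false exactly when its state $o$ has action T then satisfies the formula.

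For an unsatisfiable formula, every such policy therefore has a nonterminal cycle. Each cycle contains a state at which immediate termination is available, since every cycle in model 2 contains a negative occurrence. The loss at that state is $(H-1)/\gamma=H$. $\square$

### C.2. Adaptive policies

In group Steiner tree on a tree, the input is a rooted tree with nonnegative edge costs $c(e)$ and vertex groups $g_1,\ldots,g_K$. The goal is a cheapest rooted subtree meeting every group. Halperin and Krauthgamer (2003) prove that, for every fixed $\varepsilon>0$, approximation within $(\log m)^{2-\varepsilon}$ on inputs of size $m$ implies $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$. Their reduction takes quasi-polynomial time, so this also covers quasi-polynomial approximation algorithms.

*Proof of Theorem 4(ii).* We turn a policy with small loss into a few short walks that meet all groups.

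Let $\mathrm{OPT}$ be the optimal cost, which we may assume is positive. By trying polynomially many values and keeping the cheapest feasible output, we may use a number $G$ with $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$. Give edge $e$ the integer length $1+\lfloor mc(e)/G\rfloor$. A depth-first walk around an optimal subtree has length at most $4m$. Every walk of length at most $4m$ has cost at most $4G$.

The states are a terminal state and the pairs $(v,x)$, where $v$ is a vertex and $x\in\{0,\ldots,4m\}$ is the length used. An action may traverse an incident edge, with reward zero, if the new length is at most $4m$. A restart action has reward $-1$ and returns to $(\text{root},0)$. Model $k$ makes one exception. At a state with $v\in g_k$, every action terminates with reward zero. Take $H=2m(4m+1)$, so that $N=m^{O(1)}$.

The states along the optimal walk are distinct, because $x$ increases. Consider the stationary policy that follows this walk and restarts at its end and at all other states. From any state and under any model, it pays for at most one restart. Hence $d^\star\le1$, and $V_k^\star(\text{root},0)=0$ for every $k$.

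Suppose a deterministic policy has loss at most $\alpha=(\log N)^{2-\varepsilon}$. Put $R=\lfloor2\alpha\rfloor+1$, which is at most $m$ for large $m$. Simulate the policy from $(\text{root},0)$ with termination disabled, until it has visited every group or restarted $R$ times. This takes at most $R(4m+1)\le H/2$ epochs, during which $\gamma^t\ge1/2$.

If some group $g_k$ remains unvisited, the simulated history is the actual trajectory under model $k$. Its loss is at least $R/2>\alpha$, a contradiction. Thus at most $R$ walks meet all groups. Their union costs at most $4GR\le8R\cdot\mathrm{OPT}$. For large $m$, the ratio $8R$ is below $(\log m)^{2-\varepsilon/2}$, and the cited theorem applies. $\square$

### C.3. Universal recommendations

*Proof of Theorem 4(iii).* We build safe policies whose trajectories together cover a costly path for each model.

Write $K=2^d$, and set $j=\lfloor\log_2(1/(2\delta))\rfloor$ and $q=d+j$. A nonterminal state is a pair $(v,c)$, where $v$ is a binary string of length below $q$ and $c$ is a bit. Action $a\in\{0,1\}$ leads to $(va,c')$ with a fresh fair bit $c'$, or terminates if $va$ has length $q$. Models are indexed by $k\in\{0,1\}^d$. Model $k$ gives reward $-1$ if $va$ is a prefix of the string $k0^j$, and zero otherwise. All optimal values are zero. Take $H=2q$ and $\Delta=2$.

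For $z=(z_0,\ldots,z_{q-1})\in\{0,1\}^q$, define $\sigma_z(v,c)=c+z_{|v|}\bmod2$. From any state, the actions of $\sigma_z$ after the first are independent fair bits. Its loss under each model is at most $1+\tfrac12+\tfrac14+\cdots=2$. Every $\sigma_z$ is therefore safe.

Let $\Gamma$ be $\delta$-universal, and start from the empty string with $c=0$. Let $E_k$ be the event that $\Gamma$ displays each successive action along the action sequence $k0^j$. This event depends only on the random bits in the states. If $z$ is uniform, the action sequence of $\sigma_z$ is uniform and independent of those bits. Averaging the universality condition over $z$ gives

$$\delta\ge2^{-q}\sum_k\bigl(1-\mathbb P(E_k)\bigr).$$

Some $k$ thus satisfies $1-\mathbb P(E_k)\le2^j\delta\le1/2$.

Consider a compliant policy that follows $k0^j$ for as long as its actions are displayed. Since $\gamma^t\ge1/2$ for $t<q$, its loss under model $k$ is at least $q/4=q\Delta/8$. Finally,

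$$q\ge\max\{1,\ \log_2(K/\delta)-2\}\ge\tfrac13\log_2(K/\delta),$$

which proves the claim. $\square$
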